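# Do Normalized Networks Prefer Outlier Features?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ribot, Alexandr and Seigal asked whether the geometry of a neural model makes it prefer its submodels, and found that it rarely does. We show that one normalization layer reverses the answer. A network ending in RMS normalization and a linear readout has limiting submodels in which only $r$ of its $d$ features enter the norm. For every nondegenerate backbone ending in a linear layer, each of these submodels is preferred on an open set of targets. For backbones that interpolate, the preference holds with probability one. If the targets are Gaussian vectors of any covariance, multiplied by an independent nonconstant scale, then on large samples every best approximation lies in a submodel whose $r$ does not depend on $d$. The features of every minimizing sequence collapse onto $r$ directions, and onto a single direction when the scale varies enough. This is a geometric source of outlier features. We also give a necessary and sufficient condition for preference. Finally, we show that softmax self-attention does not prefer lower rank, but does once its queries and keys are normalized.

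## 1 Introduction

An architecture determines a set of functions $\mathcal F$, its neural model. Learning a target $h$ means looking for a point of $\mathcal F$ nearest to $h$. Ribot et al. (2026) say that $\mathcal F$ has *proximity bias* toward a submodel if an open set of targets have a locally nearest point in it. They rule this out for many multilayer perceptrons (MLPs) and for most submodels of lightning self-attention. They conclude that, with few exceptions, the preferences seen in practice must have other causes.

Their models contain no normalization layer, whereas transformers do. Trained transformers also show a pronounced preference: a handful of *outlier features* become far larger than all the others. We show that these two facts are connected through the geometry of the model.

Normalization divides by the square root of a sum of squares. A positive semidefinite matrix can therefore be read off from the function that the network computes. The model inherits the corners of the semidefinite cone, and nearest points fall into corners. A network can approach such a corner only by letting a few features dominate the norm.

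The comparison with matrix approximation shows how strong the effect is. Fit vectors $h_1,\dots,h_N$ by $Cu_1,\dots,Cu_N$, with $u_i\in\mathbb R^d$. If the $u_i$ are free, a best fit exists, and it can be written with features spread evenly over all $d$ directions (Eckart and Young, 1936). Now require $\|u_i\|=1$. We prove that, for a broad class of random targets and large $d$, no best fit exists, and the features of near-optimal fits occupy a number of directions that is bounded independently of $d$.

### 1.1 Summary of contributions

We first characterize proximity bias for semialgebraic models (Theorem 2.2). We then show that normalized networks have proximity bias toward every rank of normalization, with no assumption on the depth or activations of the backbone (Theorem 3.2).

Our main result, Theorem 3.3, replaces an open set of targets by an event of probability one, and bounds the rank independently of the width. The targets may be isotropic, so they need not distinguish any direction.

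Lastly, we answer the question of Ribot et al. (2026) about softmax self-attention. A softmax layer has no proximity bias toward lower rank (Theorem 4.1), while a layer with normalized queries and keys does (Theorem 4.2).

### 1.2 Related work

**Proximity bias and boundaries.** Ribot et al. (2026) find proximity bias in special cases of lightning attention, where an inertia constraint creates a boundary. Those examples suggested our search for a semidefinite constraint in standard architectures. Best approximations can fail to exist on sets of positive measure, for tensors (de Silva and Lim, 2008) and for networks (Lim et al., 2022). Grill et al. (2026) show that a monomial network of width two prefers limit points outside its model. Chernov et al. (2012) show that the best ellipse through planar data can degenerate. We know of no earlier bound on the rank of such a degeneration that is independent of the dimension.

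**Outlier features.** Outliers are documented by Kovaleva et al. (2021), Dettmers et al. (2022) and Sun et al. (2024). Experiments tie them to normalization (He et al., 2024). The idea that networks use large coordinates to rescale the others appears in Stolfo et al. (2024) and Qiu et al. (2026). Ni et al. (2026) prove that one extra coordinate lets RMS normalization approximate any linear map. These works show that outliers occur and are useful. We give conditions under which every nearly optimal network must have them.

**Variational geometry.** Drusvyatskiy et al. (2016) prove that generic semialgebraic optimization problems have active manifolds and satisfy strict complementarity. Theorem 2.2 adapts that circle of ideas to Voronoi cells, with a direct proof.

## 2 Proximity bias

Let $\mathcal F'\subseteq\mathcal F$ be subsets of a real Hilbert space $\mathcal H$. The *Voronoi cell* $\operatorname{Vor}_{\mathcal F}(\mathcal F')$ consists of the targets $h$ for which $f\mapsto\|h-f\|^2$ has a global minimizer over $\mathcal F$ that lies in $\mathcal F'$. Allowing local minimizers gives the *local Voronoi cell* $\operatorname{Vor}^{\rm loc}_{\mathcal F}(\mathcal F')$. There is *proximity bias* toward $\mathcal F'$ if the local cell has nonempty interior.

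We also allow *convex losses* $\ell_h(f)=\varphi(f)-\langle h,f\rangle$. Here $\varphi$ is $C^2$, and its Hessian at each point is bounded below by a positive multiple of the identity. The choice $\varphi=\frac12\|\cdot\|^2$ is equivalent to squared distance. Cross-entropy with soft labels, on logit vectors with sum zero, is another example.

**Definition 2.1.** The submodel $\mathcal F'$ is *sharp* in $\mathcal F$ at $f_0$ if there are a compact set $S\subseteq\mathcal F'$ containing $f_0$, and a $C^2$ function $g$ on a neighborhood $O$ of $f_0$ in $\mathcal H$, such that
$$g=0\ \text{ on } S\cap O,\qquad g(f)\ge\operatorname{dist}(f,S)\ \text{ for } f\in\mathcal F\cap O .$$

The endpoint of a half-line and the tip of a cusp are sharp. The crossing point of two lines is not.

**Theorem 2.2.**

1. *Suppose $\mathcal F'$ is sharp at $f_0$. Fix a convex loss and a neighborhood $O'$ of $f_0$. For a nonempty open set of targets, the loss has a global minimizer over $\mathcal F$, and all global minimizers lie in $\mathcal F'\cap O'$.*
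2. *Suppose $\dim\mathcal H<\infty$ and $\mathcal F,\mathcal F'$ are semialgebraic. If there is proximity bias toward $\mathcal F'$, then $\mathcal F'$ is sharp at some point.*

*Proof idea.* Moving the target in the direction $-\nabla g$ makes $g$ act as an exact penalty. Conversely, an open family of minimizing normal vectors defines $g$. See Appendix A. ∎

**Corollary 2.3.** *For semialgebraic models, proximity bias does not depend on the inner product. It holds if and only if the global Voronoi cell has nonempty interior.*

In particular, the local and global notions of exposedness in function space of Grill et al. (2026) coincide.

## 3 Normalized Networks

Fix $N$ inputs. A *backbone* of width $d$ is described by the set $\mathcal Z\subseteq(\mathbb R^d)^N$ of tuples $z=(z_1,\dots,z_N)$ that it can produce on them. We assume only that $\mathcal Z$ is stable under $z_i\mapsto Wz_i$ for every $W\in\mathrm{GL}_d$. This holds whenever the backbone ends in an unconstrained linear or affine layer.

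**Definition 3.1.** Let $k\ge d\ge2$. A *normalized network* has outputs
$$f_i=Cu_i,\qquad u_i=z_i/\|z_i\|,$$
where $C\in\mathbb R^{k\times d}$ and $z\in\mathcal Z$ has nonzero entries. The tuples $f$ form the model $\mathcal F\subseteq\mathcal H=(\mathbb R^k)^N$. The submodel $\mathcal F_r$ is the closure of the set of tuples
$$f_i=\frac{Cz_i}{\sqrt{z_i^\top\Gamma z_i}},\qquad \Gamma\succeq0,\quad\operatorname{rank}\Gamma\le r, \tag{1}$$
with $z\in\mathcal Z$ and nonzero denominators.

The learned gains of RMS normalization are absorbed in $C$. After a change of basis, (1) computes the norm from at most $r$ coordinates, which is the partial RMSNorm of Zhang and Sennrich (2019). Replacing $\Gamma$ by $\Gamma+\varepsilon I$ gives an element of $\mathcal F$. Hence
$$\varnothing=\mathcal F_0\subseteq\mathcal F_1\subseteq\dots\subseteq\mathcal F_d=\overline{\mathcal F}.$$

A *best approximation* is a minimizer of the loss over $\overline{\mathcal F}$. A *minimizing sequence* is a sequence of normalized networks whose loss tends to the infimum over $\mathcal F$. The *feature covariance*
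$$\Sigma=\frac1N\sum_i u_iu_i^\top$$
has trace one and eigenvalues $\lambda_1(\Sigma)\ge\lambda_2(\Sigma)\ge\cdots$, which we extend by zeros. A sequence of networks *collapses to rank $r$* if $\lambda_{r+1}(\Sigma)\to0$. For evenly spread features, all $d$ eigenvalues equal $1/d$.

### 3.1 Arbitrary Backbones

**Theorem 3.2.** *Suppose some $z\in\mathcal Z$ has nonzero entries for which the matrices $z_iz_i^\top$ span the symmetric $d\times d$ matrices. Fix a convex loss and $1\le r<d$. For a nonempty open set of targets, best approximations exist, all lie in $\mathcal F_r$, and none lies in $\mathcal F_{r-1}$ or in $\mathcal F$. For these targets, every minimizing sequence collapses to rank $r$ and has $\|C\|\to\infty$.*

*Proof idea.* The outputs lie on a unique quadric, whose matrix depends smoothly on $f$. Deleting its small eigenvalues only rescales the outputs, and the model is stable under this operation. So $\mathcal F_r$ is sharp. See Appendix B. ∎

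The hypothesis says that, for one choice of weights, the features satisfy no homogeneous quadratic equation. No identifiability is needed. The proof also shows that $\mathcal F_r$ is nowhere dense in $\overline{\mathcal F}$ near these best approximations. Thus the bias is not the automatic one toward a submodel of full dimension.

### 3.2 Interpolating Backbones

An open set of targets can have very small probability. We next ask what happens for random targets.

We say that the backbone *interpolates* if $\mathcal Z=(\mathbb R^d)^N$. An MLP with $N$ hidden neurons and a continuous nonpolynomial activation does so on distinct inputs (Pinkus, 1999, Theorem 5.1). So does a residual network whose last block applies such an MLP to distinct states. This is the unconstrained features setting of Mixon et al. (2022).

Let the targets $h_1,h_2,\dots$ be independent copies of
$$y=\sigma\xi,\qquad \xi\sim\mathcal N(0,\Lambda),\qquad\sigma\ge0,\qquad\mathbb E\sigma^2=1,$$
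where $\Lambda$ is a positive definite $k\times k$ matrix and $\sigma$ is independent of $\xi$. Examples are the multivariate Laplace laws and the Student laws with finite variance. If the targets are logits, then $\sigma$ represents a confidence that varies between inputs.

**Theorem 3.3.** *Assume that the backbone interpolates and the loss is squared distance. For all $k\ge d\ge2$ and all $\Lambda$, the following hold almost surely for all sufficiently large $N$.*

1. *If $\sigma$ is nonconstant, every best approximation lies in $\mathcal F_r$, where $r$ depends only on the law of $\sigma$. Every minimizing sequence collapses to rank $r$ and satisfies $\liminf\lambda_1(\Sigma)\ge\operatorname{Var}(\sigma)/4$. If $d>r$, no network attains the infimum.*
2. *If $\operatorname{Var}(\sigma)\ge(\mathbb E\sigma)^2$, one can take $r=1$.*
3. *If $\sigma=1$, every minimizing sequence satisfies $\limsup\lambda_j(\Sigma)/\lambda_1(\Sigma)\le8/\sqrt j$ for all $j$.*

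*Proof idea.* A best approximation projects the targets onto a best-fitting quadric $w^\top\Gamma w=c^2$ inside a subspace of dimension $d$. Comparison with two parallel hyperplanes bounds $\operatorname{tr}\Gamma/\|\Gamma\|$. This still allows many small eigenvalues. Each of them bends the quadric inward at targets of large scale, but those targets tend to lie outside it already. Lagrangian duality turns this into a strict improvement from deleting all eigenvalues below a suitable threshold. See Appendix C. ∎

For an exponentially distributed scale, part 2 says that one feature direction carries asymptotically all of the norm, whatever the width. Part 3 includes the standard Gaussian measure on $\mathcal H$.

**Remark 3.4 (The faint features are still used).** The outputs of these best approximations span a space of dimension $d$. The readout amplifies the faint directions without bound, so its relative gain on the outlier directions tends to zero. This agrees with the small RMSNorm gains on outlier coordinates measured by Qiu et al. (2026). It is also consistent with the theorems of Ribot et al. (2026) on inactive neurons: the features resemble those of a narrower network, but the function does not.

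## 4 Self-Attention

Let $X\in\mathbb R^{d\times T}$ have $T\ge2$ independent columns. They are drawn from a compactly supported probability density that is positive on some ball. The ambient space $\mathcal H$ is the closed span of the model in the resulting $L^2$ space. Softmax acts on columns.

### 4.1 Softmax Attention

A layer with $J$ heads and rank bound $a\le d$ computes
$$\Phi(\theta)(X)=\sum_{j=1}^JV_jX\operatorname{softmax}(X^\top A_jX).$$
Its parameter space $\Theta$ is given by $V_j\in\mathbb R^{d'\times d}$ and $\operatorname{rank}A_j\le a$.

**Theorem 4.1.** *Assume $J=1$ or $T\ge3$. If $\Theta'\subset\Theta$ is semialgebraic and $\dim\Theta'<\dim\Theta$, there is no proximity bias toward $\Phi(\Theta')$.*

*Proof idea.* Either one head is redundant, or complex poles show that $d\Phi$ is injective. See Appendix D.1. ∎

This covers lower ranks and fewer heads. For $d\ge2$ it also covers the locus where the key and value vectors are parallel, which rank-one scalar-output lightning attention prefers. The drift toward that locus in the softmax experiment of Ribot et al. (2026) is therefore not proximity bias.

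### 4.2 Normalized Queries and Keys

Following Henry et al. (2020), we now use the scores $\beta\,c(x_i,x_j)$, where
$$c(y,x)=\frac{\langle Ky,Qx\rangle}{\|Ky\|\,\|Qx\|}.$$
Here $K,Q\in\mathbb R^{a\times d}$ are nonzero, and we keep $\beta>0$ fixed. Let $\mathcal X_a$ be the resulting single-head model.

**Theorem 4.2.** *Assume $d\ge2$ and that some linear form is positive on the support of the tokens. For $2\le s<\min(a,2d)$, there is a nonempty open set of targets that have a nearest point in $\mathcal X_a$, and whose nearest points all lie in $\mathcal X_s$.*

*Proof idea.* Up to scaling $K$ and $Q$, the function determines the whole Gram matrix of $(K\ \ Q)$, and not just the block $K^\top Q$. See Appendix D.2. ∎

In this case the preferred functions belong to the model itself, and a smaller head computes them exactly.

| Attention | Softmax | Softmax with normalized $Q,K$ |
|---|---|---|
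| Bias toward smaller heads? | No | Yes |

## 5 Discussion

An inactive neuron can be switched on with either sign, and this is why it is rarely preferred. A feature can enter a norm with only one sign. As a result, normalized models prefer their submodels, and Theorem 3.3 shows that the preference can be the typical behavior. It constrains every training method whose loss approaches the infimum.

The results have limits. Section 3 treats the last normalization layer, with no output bias and at least $d$ outputs. We take the numerical stabilizer in the norm to be zero; with a positive stabilizer $\varepsilon$, a network can also avoid normalization by shrinking its features to size $\sqrt\varepsilon$. The bound on $r$ in part 1 of Theorem 3.3 is very large, and we have not estimated the required sample size. For Gaussian targets we prove spectral decay, but not a bound on the rank. We expect the following sharper statement.

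**Conjecture 5.1.** *Let $x$ be a standard Gaussian vector, $\Gamma\succeq0$ nonzero and $c>0$. The mean squared distance from $x$ to $\{w^\top\Gamma w=c^2\}$ is at least $1-2/\pi$, with equality only if $\operatorname{rank}\Gamma=1$.*

# Supplementary Materials

## A Proof of Theorem 2.2

*Part 1.* Choose a closed ball $B\subset O$ centered at $f_0$, and constants $m,M>0$, such that $mI\preceq D^2\varphi\preceq MI$ and $\|D^2g\|\le M$ on $B$. Put $\nu=\nabla g(f_0)$. For small $\varepsilon>0$, consider the open set of targets
$$h=\nabla\varphi(f_0)-\varepsilon\nu+\eta,\qquad\|\eta\|<\varepsilon^2 .$$
If $f_0+v\in B$, then
$$\ell_h(f_0+v)-\ell_h(f_0)\ge\varepsilon\langle\nu,v\rangle-\varepsilon^2\|v\|+\tfrac m2\|v\|^2. \tag{2}$$
This is positive on $\partial B$ when $\varepsilon$ is small. By convexity, $\Omega=\{\ell_h\le\ell_h(f_0)\}$ is contained in $B$.

Let $f=f_0+v\in\mathcal F\cap\Omega$. Since $g(f)\ge0=g(f_0)$, we have $\langle\nu,v\rangle\ge-\frac M2\|v\|^2$. Then (2) gives $\|v\|=O(\varepsilon^2)$, so $f\in O'$.

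Let $f'$ be a nearest point of $S$ to $f$, so that $\|f-f'\|\le\|v\|$. The gradient of $\ell_h-\varepsilon g$ equals $-\eta$ at $f_0$. It is therefore $O(\varepsilon^2)$ on the segment from $f$ to $f'$. Hence
$$\ell_h(f)-\ell_h(f')\ge\varepsilon g(f)-O(\varepsilon^2)\|f-f'\|\ge\tfrac\varepsilon2\|f-f'\|.$$
Every point of $\mathcal F\cap\Omega$ outside $S$ thus has larger loss than some point of $S$. The minimum over the compact set $S$ is attained, and the claim follows.

*Part 2.* We use standard facts on semialgebraic sets and functions (Bochnak et al., 1998). Let $n=\dim\mathcal H$, and partition $\mathcal F'$ into finitely many semialgebraic analytic manifolds. For one of them, $M$, the local Voronoi cell has dimension $n$. The set
$$P=\{(f,\nu): f\in M,\ f+\nu\in\operatorname{Vor}^{\rm loc}_{\mathcal F}(f)\}$$
is semialgebraic and maps onto that cell. It lies in the normal bundle of $M$, which has dimension $n$. So $\dim P=n$.

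For $(f,\nu)\in P$, let $\varrho(f,\nu)$ be the supremum of the radii, at most one, of balls about $f$ in which $f$ is a nearest point of $\mathcal F$ to $f+\nu$. This function is positive and semialgebraic. It is therefore continuous on some nonempty open subset of the normal bundle contained in $P$. We obtain $(f_0,\nu_0)\in P$ and $\delta>0$ such that every normal pair with $\|f-f_0\|\le2\delta$ and $\|\nu-\nu_0\|\le2\delta$ belongs to $P$ and has $\varrho>\delta$.

Let $\pi$ be the nearest-point projection to $M$, which is smooth near $f_0$. Let $\nu(f)$ be the projection of $\nu_0$ to the normal space at $f$. Take $x\in\mathcal F\setminus M$ close to $f_0$, and put
$$f=\pi(x),\qquad\nu=\nu(f)+\delta\frac{x-f}{\|x-f\|}.$$
Then $f$ is at least as close to $f+\nu$ as $x$ is. This means
$$\|x-f\|^2\ge2\langle\nu(f),x-f\rangle+2\delta\|x-f\|.$$
The smooth function $g(x)=-\frac2\delta\langle\nu(\pi x),x-\pi x\rangle$ therefore satisfies $g(x)\ge\|x-\pi x\|$ on $\mathcal F$ near $f_0$. It vanishes on $M$. Take $S$ to be a compact neighborhood of $f_0$ in $M$. ∎

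## B Proof of Theorem 3.2

Take $z$ as in the hypothesis. A generic $\Gamma_0\succeq0$ of rank $r$ has $z_i^\top\Gamma_0z_i>0$ for all $i$. Let $f_0\in\mathcal F_r$ be given by (1) with $\Gamma=\Gamma_0$, where $C$ includes $\mathbb R^d$ as the first $d$ coordinates of $\mathbb R^k$.

**Recovering the quadric.** For $f\in\mathcal H$, let $p_i\in\mathbb R^d$ consist of the first $d$ coordinates of $f_i$. On a neighborhood $O$ of $f_0$, the matrices $p_ip_i^\top$ span the symmetric matrices. The linear system
$$p_i^\top\Gamma p_i=1,\qquad i=1,\dots,N, \tag{3}$$
then has a unique symmetric least-squares solution $\Gamma(f)$, which is smooth on $O$.

Suppose $f\in O$ has the form (1), and let $C_1$ be the top $d\times d$ block of $C$. It is invertible because the $p_i$ span $\mathbb R^d$. The matrix $C_1^{-\top}\Gamma C_1^{-1}$ solves (3) exactly, so it equals $\Gamma(f)$. In particular, $\Gamma(f_0)=\Gamma_0$, and $\Gamma(f)\succ0$ on $\mathcal F\cap O$. By continuity, if $f\in\mathcal F_s\cap O$, then $\Gamma(f)$ solves (3), is positive semidefinite, and has rank at most $s$.

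It follows that $\mathcal F_r\cap O$ misses $\mathcal F$. After shrinking $O$ we have $\operatorname{rank}\Gamma(f)\ge r$ on $O$, so $O$ misses $\mathcal F_{r-1}$.

**Changing the quadric.** Near $(f_0,\Gamma_0)$, define the smooth map
$$R(f,\Gamma')=\Big(f_i\big/\sqrt{p_i^\top\Gamma'p_i}\Big)_{i}.$$
It satisfies $R(f,\Gamma(f))=f$ for $f\in\overline{\mathcal F}$. If $f$ has the form (1) and $\Gamma'\succeq0$, then $R(f,\Gamma')$ has the form (1) with matrix $C_1^\top\Gamma'C_1$. By continuity, $R(f,\Gamma')\in\mathcal F_r$ whenever $f\in\overline{\mathcal F}$, $\Gamma'\succeq0$ and $\operatorname{rank}\Gamma'\le r$.

**Sharpness.** Let $g_0(f)$ be the sum of the $d-r$ smallest eigenvalues of $\Gamma(f)$. It is smooth near $f_0$, because these eigenvalues are separated from the others. It vanishes on $\mathcal F_r$.

Let $S$ be the intersection of $\mathcal F_r$ with a small closed ball about $f_0$. For $f\in\overline{\mathcal F}$ near $f_0$, let $\Gamma'$ be obtained from $\Gamma(f)$ by setting its $d-r$ smallest eigenvalues to zero. If $L$ is a local Lipschitz constant of $R$, then
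$$\operatorname{dist}(f,S)\le\|R(f,\Gamma(f))-R(f,\Gamma')\|\le Lg_0(f).$$
So $\mathcal F_r$ is sharp in $\overline{\mathcal F}$ at $f_0$. Theorem 2.2, with $O'=O$, gives the claims about best approximations.

**Minimizing sequences.** By Appendix A, the convex function $\ell_h$ has a nonempty bounded sublevel set. All its sublevel sets are then bounded. A minimizing sequence therefore has bounded outputs, and its limit points are best approximations.

For a network with output in $O$, we have $\Gamma(f)=(C_1C_1^\top)^{-1}$ and $\langle u_i,u_j\rangle=p_i^\top\Gamma(f)p_j$. Along any convergent subsequence, $\Gamma(f)$ tends to a matrix of rank $r<d$. The first identity gives $\|C\|\to\infty$, and the second gives $\lambda_{r+1}(\Sigma)\to0$. ∎

## C Proof of Theorem 3.3

Write $\kappa=\mathbb E\sigma\in(0,1]$, so that $\operatorname{Var}\sigma=1-\kappa^2$. Let $\mathbb E_N$ denote the average over $y=h_1,\dots,h_N$. Matrix norms are operator norms. We use four classical facts.

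- **Uniform law of large numbers** (Jennrich, 1969). If $F(\alpha,y)$ is continuous, $\alpha$ ranges over a compact set, and $\sup_\alpha|F(\alpha,y)|$ is integrable, then $\sup_\alpha|\mathbb E_NF-\mathbb EF|\to0$ almost surely. Each $o(1)$ below is uniform in this sense, with $k$, $\Lambda$ and the law of $\sigma$ fixed.
- **Chebyshev's association inequality.** Two nondecreasing functions of one real random variable have nonnegative covariance.
- **Anderson's inequality** (Anderson, 1955). If $\xi$ is a centered Gaussian vector, $A$ is symmetric and convex, and $a$ is a fixed vector, then $\mathbb P(\xi+ua\in A)$ is nonincreasing in $|u|$.
- **Borell's lemma** (Borell, 1974). For such $\xi$ and $A$, if $p=\mathbb P(\xi\notin A)<\frac12$ and $b\ge1$, then
$$\mathbb P(\xi\notin bA)\le(1-p)\Big(\frac p{1-p}\Big)^{(b+1)/2}\le p\,(2p)^{(b-1)/2}.$$

### C.1 Reduction to quadrics

In this appendix, $\Gamma$ is a positive semidefinite $k\times k$ matrix with $\|\Gamma\|=1$, and $c>0$. Put
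$$Q(\Gamma,c)=\{w\in\mathbb R^k:w^\top\Gamma w=c^2\},\qquad L_N(\Gamma,c)=\mathbb E_N\operatorname{dist}(y,Q(\Gamma,c))^2 .$$
If a $d$-dimensional subspace $V$ contains the range of $\Gamma$, then
$$\operatorname{dist}(y,V\cap Q)^2=\operatorname{dist}(y,V)^2+\operatorname{dist}(y,Q)^2.$$
Every tuple $f$ with entries in $V\cap Q(\Gamma,c)$ belongs to $\mathcal F_{\operatorname{rank}\Gamma}$. To see this, let $C$ be an isometry onto $V$, and use $z_i=C^\top f_i$ and the matrix $C^\top\Gamma C/c^2$ in (1). This is where we use interpolation.

Take $N$ large enough that the $h_i$ span $\mathbb R^k$. Then the entries of a best approximation $f$ span a subspace $V$ of dimension exactly $d$. Otherwise they lie in a subspace of dimension $d-1$. Choose a unit vector $e$ orthogonal to that subspace, and let $c=\mathbb E_N|\langle e,y\rangle|>0$. Adding $\pm ce$ to $f_i$, with the sign of $\langle e,h_i\rangle$, gives an element of $\mathcal F_1$ whose mean squared error is smaller by $c^2$.

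Consider networks whose outputs converge to $f$. Their readouts $C_n$ are eventually injective. Write $(C_nC_n^\top)^+=\Gamma_n/c_n^2$ with $\|\Gamma_n\|=1$, where $+$ denotes the pseudoinverse. Then
$$\langle u_i^{(n)},u_j^{(n)}\rangle=f_i^{(n)\top}\Gamma_nf_j^{(n)}/c_n^2 .$$
Taking $i=j$ shows that $c_n$ is bounded. Along a subsequence, $(\Gamma_n,c_n)\to(\Gamma,c)$, where the range of $\Gamma$ lies in $V$ and $f_i^\top\Gamma f_i=c^2$ for all $i$. Since the $f_i$ span $V$, we have $c>0$.

Optimality of $f$ implies that each $f_i$ is a nearest point of $V\cap Q(\Gamma,c)$ to $h_i$. It also implies
$$L_N(\Gamma,c)\le L_N(\Gamma',c')\quad\text{whenever the range of $\Gamma'$ lies in $V$.} \tag{4}$$
Put $M=\frac1N\sum_if_if_i^\top$. Along the subsequence, the eigenvalues of $\Sigma$ converge to those of
$$\Gamma^{1/2}M\Gamma^{1/2}/\operatorname{tr}(\Gamma M). \tag{5}$$

Every best approximation is the limit of a minimizing sequence, and every minimizing sequence has bounded outputs. It therefore suffices to bound $\operatorname{rank}\Gamma$ and the spectrum of (5) for all such limits. If $f\in\mathcal F$, a constant sequence gives $\operatorname{rank}\Gamma=d$. So a rank bound $r<d$ also shows that no network attains the infimum.

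Let $v$ be the minimum of $e^\top\Lambda e$ over unit vectors $e\in V$. Then $v\ge\lambda_{\min}(\Lambda)>0$. Apply (4) with $\Gamma'=ee^\top$ for a minimizing $e$, and with $c'=\kappa\sqrt{2v/\pi}$. This gives
$$L_N(\Gamma,c)\le(1-2\kappa^2/\pi)\,v+o(1). \tag{6}$$
The seminorm $|y|_\Gamma=\sqrt{y^\top\Gamma y}$ is 1-Lipschitz, so $L_N(\Gamma,c)\ge\mathbb E_N(|y|_\Gamma-c)^2$. Moreover,
$$\operatorname{Var}|y|_\Gamma=\operatorname{tr}(\Gamma\Lambda)-\kappa^2(\mathbb E|\xi|_\Gamma)^2\ge(1-\kappa^2)\operatorname{tr}(\Gamma\Lambda).$$
Consequently,
$$(1-\kappa^2)\,v\operatorname{tr}\Gamma\le(1-\kappa^2)\operatorname{tr}(\Gamma\Lambda)\le(1-2\kappa^2/\pi)\,v+o(1). \tag{7}$$

Finally, $\overline{\mathcal F}$ is stable under linear maps of $\mathbb R^k$, so $\sum_i(h_i-f_i)f_i^\top=0$. The empirical second moment of the projections of the $h_i$ to $V$ is therefore $M$ plus a positive semidefinite matrix of trace $L_N(\Gamma,c)$. Let $\Lambda_V$ be the compression of $\Lambda$ to $V$. By (6), as forms on $V$,
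$$(2\kappa^2/\pi-o(1))\,\Lambda_V\preceq M\preceq(1+o(1))\,\Lambda_V. \tag{8}$$

### C.2 Deleting small eigenvalues

Let $1=\rho_1\ge\rho_2\ge\dots\ge0$ be the eigenvalues of a matrix $\Gamma$, and let $y_j$ be the coordinates of $y$ in an orthonormal eigenbasis. For $s>-1$, put
$$q_s(y)=\sum_j\frac{\rho_jy_j^2}{(1+\rho_js)^2}.$$
Define
$$t=t(y;\Gamma,c)=\inf\{s>-1:q_s(y)\le c^2\},\qquad\tau=1+t .$$
This is the classical Lagrange multiplier for projection onto $Q(\Gamma,c)$.

**Lemma C.1.**

1. *For $s>-1$, we have $t>s$ if and only if $q_s(y)>c^2$. The function $\tau$ is continuous in $(y/c,\Gamma)$ and vanishes at $y=0$.*
2. *We have $\tau\ge|y_1|/c$. If all nonzero $\rho_j$ are at least $\theta$, then $\tau\le1+\|y\|/(\theta c)$.*
3. *We have $\tau(by)\ge b\,\tau(y)$ for $b\ge1$.*
4. *There is $w^*\in Q(\Gamma,c)$ with $y=(I+t\Gamma)w^*$.*

*Proof.* The function $q_s(y)=y^\top\Gamma(I+s\Gamma)^{-2}y$ is jointly continuous. As a function of $s$, it is either identically zero or strictly decreasing to zero. This gives part 1, and shows that $q_t(y)=c^2$ when $t>-1$.

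Part 2 follows from $q_s(y)\ge y_1^2/(1+s)^2$, and from $q_s(y)\le\|y\|^2/(1+\theta s)^2$ for $s\ge0$.

For part 3, assume $\tau>0$. Since $1-\rho+\rho b\tau\le b(1-\rho+\rho\tau)$ for $\rho\in[0,1]$, we have $q_{b\tau-1}(by)\ge q_{\tau-1}(y)=c^2$.

For part 4, take $w^*=(I+t\Gamma)^{-1}y$ if $t>-1$. If $t=-1$, then $y_j=0$ whenever $\rho_j=1$, and $\sum_{\rho_j<1}\rho_jy_j^2/(1-\rho_j)^2\le c^2$. Put $w_j^*=y_j/(1-\rho_j)$ for $\rho_j<1$, and choose the other coordinates so that $w^*\in Q(\Gamma,c)$. ∎

**Lemma C.2.** *Let $0<\theta<1$. Obtain $\Gamma'$ from $\Gamma$ by setting a nonempty collection of eigenvalues in $(0,\theta]$ to zero. Let $t=t(\cdot\,;\Gamma',c')$. Suppose that $\mathbb E_N\tau=1$ and that*
$$\mathbb E_N\Big[\langle e,y\rangle^2\frac\tau{1+\theta t}\Big]>\mathbb E_N\langle e,y\rangle^2\quad\text{for all unit vectors } e. \tag{9}$$
*Then $L_N(\Gamma,c)>L_N(\Gamma',c')$ for every $c$.*

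*Proof.* Let $D$ index the deleted eigenvalues. For $w\in Q(\Gamma,c)$,
$$\|y-w\|^2=\sum_j\big[(y_j-w_j)^2+t\rho_jw_j^2\big]-tc^2 .$$
The sum over $j\notin D$ is convex in $w$, because $t\ge-1$. The point $w^*$ that Lemma C.1 gives for $(\Gamma',c')$ is critical for it, and $w_j^*=y_j$ for $j\in D$. So this sum is at least $\operatorname{dist}(y,Q(\Gamma',c'))^2+tc'^2$.

For $j\in D$, the minimum of the $j$th term over $w_j$ is
$$\frac{\rho_jy_j^2\,t}{1+\rho_jt}\ \ge\ \frac{\rho_jy_j^2\,t}{1+\theta t}=\frac{\rho_jy_j^2}{1-\theta}\Big(\frac\tau{1+\theta t}-1\Big).$$
Add these bounds and apply $\mathbb E_N$. The term $t(c'^2-c^2)$ has mean zero, and the terms with $j\in D$ have positive mean by (9). ∎

We now prove a population version of (9). First, for all $\Gamma$, $c$, $e$ and $0<\theta<1$,
$$\mathbb E\Big[\langle e,y\rangle^2\frac\tau{1+\theta t}\Big]\ge(e^\top\Lambda e)\ \mathbb E\Big[\frac{\sigma^2\tau}{1+\theta t}\Big]. \tag{10}$$
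Indeed, fix $\sigma$. The quantity $\tau/(1+\theta t)$ is increasing in $t$, so its sublevel sets in $\xi$ are symmetric and convex by Lemma C.1. Write $\xi=\langle e,\xi\rangle a+\xi'$, with $a$ deterministic and $\xi'$ independent of $\langle e,\xi\rangle$. By Anderson's inequality, the mean of this quantity over $\xi'$ is nondecreasing in $|\langle e,\xi\rangle|$. The association inequality gives (10).

**Lemma C.3.** *Suppose $\kappa<1$. There are $\gamma,\eta>0$, depending only on the law of $\sigma$, with the following property. If $0<\theta<1$, all nonzero eigenvalues of $\Gamma$ are at least $\theta$, and $\theta^2\operatorname{tr}(\Gamma^+\Lambda)\le\eta c^2$, then*
$$\mathbb E\Big[\frac{\sigma^2\tau}{1+\theta t}\Big]\ge(1+\gamma)\,\mathbb E\tau .$$

*Proof.* For $0<\varepsilon<1$, consider the increasing function
$$\psi(\sigma)=\frac{(1-\varepsilon)\sigma^2}{1+2\varepsilon(1+\sigma)} .$$
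As $\varepsilon\downarrow0$, the mean $\mathbb E[\sigma\psi(\sigma)]$ increases to $\mathbb E\sigma^3$, which may be infinite. By Cauchy–Schwarz, $\mathbb E\sigma^3\ge1/\kappa>\kappa$. Fix $\varepsilon$ and $\gamma>0$ with $\mathbb E[\sigma\psi(\sigma)]\ge(1+\gamma)\kappa$. Then choose $0<\eta<\varepsilon^2/2$ so small that
$$\int_2^\infty(2\eta/\varepsilon^2)^{\varepsilon(a-1)/4}\,da\le\varepsilon .$$

Condition on $\sigma$, and put $s=\varepsilon(1+\sigma)/\theta$. Since $q_s(y)\le y^\top\Gamma^+y/s^2$, Markov's inequality gives
$$p:=\mathbb P(t>s\mid\sigma)\le\frac{\sigma^2\operatorname{tr}(\Gamma^+\Lambda)}{s^2c^2}\le\frac\eta{\varepsilon^2}.$$
If $\rho_j\ge\theta$, then $\rho_js\ge\varepsilon$. Hence, for $a\ge1$,
$$\frac{1+\rho_jas}{1+\rho_js}\ge b:=1+\frac{\varepsilon(a-1)}2 .$$
So $t>as$ implies $q_s(y)>b^2c^2$. Borell's lemma, applied to the set $\{q_s\le c^2\}$, gives
$$\mathbb P(t>as\mid\sigma)\le p\,(2p)^{\varepsilon(a-1)/4}.$$
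Integrating over $a\ge2$, we obtain
$$\mathbb E[(t-2s)_+\mid\sigma]\le\varepsilon sp\le\varepsilon\,\mathbb E[\tau\mid\sigma].$$
Because $\tau/(1+\theta t)$ is increasing in $t$,
$$\frac\tau{1+\theta t}\ge\frac{\min(\tau,1+2s)}{1+2\theta s}=\frac{\tau-(t-2s)_+}{1+2\varepsilon(1+\sigma)} .$$
Combining the last two displays gives $\mathbb E[\sigma^2\tau/(1+\theta t)]\ge\mathbb E[\psi(\sigma)\tau]$.

Now fix $\xi$ instead. By Lemma C.1, $\tau(\sigma\xi)/\sigma$ is nondecreasing in $\sigma>0$, and $\tau=0$ when $\sigma=0$. Apply the association inequality to this function and $\psi$, under the law of $\sigma$ weighted by $\sigma/\kappa$. Averaging over $\xi$ yields
$$\mathbb E[\psi(\sigma)\tau]\ge\frac{\mathbb E[\sigma\psi(\sigma)]}\kappa\,\mathbb E\tau\ge(1+\gamma)\,\mathbb E\tau .\qquad∎$$

### C.3 Nonconstant scales

Let $(V,\Gamma,c)$ be a limit as in Section C.1.

*The rank bound in part 1.* Put $B=1/(1-\kappa^2)$. For large $N$, (7) gives $\operatorname{tr}(\Gamma\Lambda)\le Bv$ and $\operatorname{tr}\Gamma\le B$. Let $\Gamma_\theta$ be obtained from $\Gamma$ by deleting the eigenvalues below $\theta$. In an eigenbasis of $\Gamma$,
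$$\sum_{l\ge1}4^{-l}\operatorname{tr}(\Gamma_{2^{-l}}^+\Lambda)=\sum_{j:\,\rho_j>0}\rho_j\Lambda_{jj}\sum_{l\ge1:\ 2^{-l}\le\rho_j}\Big(\frac{2^{-l}}{\rho_j}\Big)^2\le\frac43Bv .$$
Set $n=\lceil6B/(\eta\kappa^2)\rceil$ and $c_0=\kappa\sqrt v/2$. For some $\theta=2^{-l}$ with $1\le l\le n$, we then have
$$\theta^2\operatorname{tr}(\Gamma_\theta^+\Lambda)\le\eta c_0^2 .$$

Consider the multiplier for $(\Gamma_\theta,c')$. At $c'=c_0$, Lemma C.1 gives
$$\mathbb E_N\tau\ge\mathbb E_N|y_1|/c_0\ge2\sqrt{2/\pi}-o(1)>1.$$
As $c'\to\infty$, we have $\mathbb E_N\tau\to0$. By continuity, some $c'\ge c_0$ has $\mathbb E_N\tau=1$. Lemma C.3 applies to $(\Gamma_\theta,c')$.

For each of the $n$ values of $\theta$, the triples $(\Gamma_\theta,1/c',e)$ lie in a fixed compact set. Indeed, $\Gamma_\theta$ has norm one and spectrum in $\{0\}\cup[\theta,1]$, and $0\le1/c'\le2/(\kappa\sqrt{\lambda_{\min}(\Lambda)})$. On this set, $\tau$ is continuous and has an integrable envelope by Lemma C.1, and $\tau/(1+\theta t)\le1/\theta$. The uniform law of large numbers gives $\mathbb E\tau=1+o(1)$. Together with (10) and Lemma C.3, it gives
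$$\mathbb E_N\Big[\langle e,y\rangle^2\frac\tau{1+\theta t}\Big]\ge(1+\gamma)\,e^\top\Lambda e-o(1).$$
So (9) holds for all large $N$. If $\Gamma\ne\Gamma_\theta$, then Lemma C.2 contradicts (4). Therefore
$$\operatorname{rank}\Gamma\le\operatorname{tr}\Gamma/\theta\le2^nB,$$
and this bound depends only on the law of $\sigma$.

*Part 2.* Here $\kappa^2\le\frac12$. By (7), $\operatorname{tr}\Gamma\le2-2/\pi+o(1)<\frac32$, so $\rho_2<\frac12$. Let $\Gamma'$ keep only the eigenvalue $\rho_1$. Take $\theta=\frac12$ and $c'=\mathbb E_N|y_1|$. Then $\tau=|y_1|/c'$, so $\mathbb E_N\tau=1$, and $c'=\mathbb E|y_1|+o(1)$.

By (10) and the uniform law of large numbers, (9) holds for large $N$ provided that
$$\mathbb E\Big[\zeta^2\Big(1-\frac2{1+\zeta\omega}\Big)\Big]>0. \tag{11}$$
Here $\zeta=\sigma/\kappa$, and $\omega$ is an independent half-normal variable with mean one. The density of $\omega$ is at most $2/\pi$, so $\omega$ stochastically dominates the uniform law on $[0,\pi/2]$. Thus
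$$\mathbb E\Big[\frac\zeta{1+\zeta\omega}\,\Big|\,\zeta\Big]\le\frac2\pi\log\Big(1+\frac{\pi\zeta}2\Big)\le\frac\zeta4+0.41,$$
where we used $4\log(1+u)-u\le4\log4-3$. Since $\mathbb E\zeta=1$ and $\mathbb E\zeta^2\ge2$, the left side of (11) is at least $\frac12\mathbb E\zeta^2-0.82>0$. Lemma C.2 and (4) now give $\Gamma=\Gamma'$.

*The largest eigenvalue in part 1.* If $\kappa^2\le\frac12$, then $\lambda_1(\Sigma)\to1$ by part 2. Otherwise, (8) shows that the numerator of (5) has norm at least $(2\kappa^2/\pi-o(1))v$, while its denominator is at most $(1+o(1))Bv$. The largest eigenvalue of (5) is therefore at least $(1-\kappa^2)/\pi-o(1)$. This exceeds $\operatorname{Var}(\sigma)/4$ for large $N$. ∎

### C.4 Gaussian targets

**Lemma C.4.** *Let $x$ be a standard Gaussian vector, and suppose that $\|\Gamma\|=1$ and $R=\sum_j\rho_j^2\ge25$. Then $\mathbb E\operatorname{dist}(x,Q(\Gamma,c))^2\ge3/8$ for all $c$.*

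*Proof.* We replace the exact multiplier by an explicit one. Put $\beta=3/(4R)\le0.03$ and $b_j=\beta\rho_j$, and define
$$\tau=1+t=\prod_j\sqrt{1-b_j}\;e^{b_jx_j^2/2}.$$
Then $t>-1$ and $\mathbb Et=0$. Minimizing coordinatewise, as in Lemma C.2, gives
$$\mathbb E\operatorname{dist}(x,Q)^2\ge\sum_j\mathbb E\frac{\rho_jx_j^2t}{1+\rho_jt}=\sum_j\rho_j\,\mathbb E[x_j^2t]-\sum_j\rho_j^2\,\mathbb E\frac{x_j^2t^2}{1+\rho_jt}.$$
We have $\mathbb E[x_j^2t]=b_j/(1-b_j)\ge\beta\rho_j$, so the first sum on the right is at least $3/4$.

For the second sum, convexity gives $1/(1+\rho_jt)\le1-\rho_j+\rho_j/\tau$. Put
$$A=\mathbb E\tau^2=\prod_j\Big(1+\frac{b_j^2}{1-2b_j}\Big)^{1/2},\qquad A'=\mathbb E\tau^{-1}=\prod_j(1-b_j^2)^{-1/2}\le A.$$
Gaussian integration yields
$$\mathbb E[x_j^2t^2]=\frac{A-1}{1-2b_j}+\frac{2b_j^2}{(1-b_j)(1-2b_j)},\qquad\mathbb E\frac{x_j^2t^2}\tau=\frac{A'-1}{1+b_j}+\frac{2b_j^2}{1-b_j^2}.$$
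The second expression is at most the first. Since $\log A\le\beta^2R/1.88\le0.3/R$, we have $A-1\le0.304/R$. The first expression is therefore at most
$$\frac{0.324}R+\frac{1.24}{R^2}\le\frac3{8R}.$$
So the second sum is at most $3/8$. ∎

*Part 3.* Here $\kappa=1$. By (6), $\mathbb E_N(|y|_\Gamma-c)^2\le0.37v$ for large $N$, while $v\le\mathbb E|y|_\Gamma^2\le\operatorname{tr}\Lambda$. Thus $c$ stays in a fixed compact subset of $(0,\infty)$. For such $c$, the distance to $Q(\Gamma,c)$ is continuous in $(\Gamma,c)$, as one sees by rescaling points of one quadric radially onto a nearby one. It is also at most $\|y\|+c$. The uniform law of large numbers and (6) give
$$\mathbb E\operatorname{dist}(y,Q(\Gamma,c))^2\le(1-2/\pi)v+o(1)<\tfrac38v .$$

The projection of $y$ to $V$ is $\Lambda_V^{1/2}x$, with $x$ standard Gaussian on $V$. The map $\Lambda_V^{1/2}$ multiplies distances by at least $\sqrt v$. Apply Lemma C.4 to $\widetilde\Gamma=\Lambda_V^{1/2}\Gamma\Lambda_V^{1/2}$, rescaled to norm one. We get $\operatorname{tr}\widetilde\Gamma^2<25\|\widetilde\Gamma\|^2$, and hence $\lambda_j(\widetilde\Gamma)\le5\lambda_1(\widetilde\Gamma)/\sqrt j$.

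The matrix $\Gamma^{1/2}\Lambda_V\Gamma^{1/2}$ has the same eigenvalues as $\widetilde\Gamma$. By (8), the ratio of the $j$th eigenvalue of (5) to the first is at most $(5\pi/2+o(1))/\sqrt j$. This is less than $8/\sqrt j$ for large $N$. ∎

## D Proofs of the Attention Results

Put $\phi(u)=e^u/(e^u+T-1)$. We will evaluate each layer on inputs $X=(x,y,\dots,y)$, and write $z=x-y$.

### D.1 Softmax attention

Call $\theta$ *regular* if all $V_j$ are nonzero and the $A_j$ are distinct. The next lemma compares complex poles, as Fukumizu (1996) does for sigmoidal networks.

**Lemma D.1.** *At a regular parameter, $d\Phi$ is injective on the space of all variations $(\dot A_j,\dot V_j)_j$.*

*Proof.* A variation in the kernel gives an identity for almost every input, and hence for all $X$ by analyticity. The first output column on $(x,y,\dots,y)$ gives
$$\sum_j\dot V_j(x-z)+\sum_j\Big[\phi(a_j)\dot V_jz+\phi'(a_j)(z^\top\dot A_jx)V_jz\Big]=0,\qquad a_j=z^\top A_jx .$$
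Taking $z=0$ shows that $\sum_j\dot V_j=0$, so the first sum vanishes.

Fix generic $x$ and $z$. Then $V_jz\neq0$, the $a_j$ are distinct, and $a_j\ne0$ unless $A_j=0$. Replace $x$ by $\omega x$, keeping $z$ fixed, and continue meromorphically in $\omega$. A head with $a_j\ne0$ can have poles only at
$$\omega=\big(\log(T-1)+(2l+1)\pi i\big)/a_j,\qquad l\in\mathbb Z .$$
For $T\ge3$, these points have different real parts for different heads. Vanishing of the double pole forces $z^\top\dot A_jx=0$, and vanishing of the simple pole then forces $\dot V_jz=0$.

At most one head has $A_j=0$. Its term is affine in $\omega$, and its two coefficients give the same conclusions. Since $x$ and $z$ are generic, all variations vanish. ∎

*Proof of Theorem 4.1.* The poles above move continuously with $A_j$, whereas the poles of a finite-dimensional space of meromorphic functions form a discrete set. So $\dim\mathcal H=\infty$.

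If $\theta$ is not regular, then $f=\Phi(\theta)$ can be computed with $J-1$ heads. We argue as Ribot et al. (2026) do for shallow MLPs. Any real multiple of any single head can be added to $f$. If $f$ is a local minimizer, then $h-f$ is orthogonal to all single heads, and so $h=f$. These targets lie in $\Phi(\Theta)$, which is a countable union of compact sets and hence meager.

Partition the regular part of $\Theta'$ into finitely many smooth manifolds $M$ on which the ranks of the $A_j$ are constant. For $\theta\in M$, let $\mathcal T_\theta$ be the span of the velocities of smooth curves in $\Theta$ through $\theta$. It allows every $\dot V_j$. It allows every $\dot A_j$ tangent to the rank-$a$ manifold if $\operatorname{rank}A_j=a$. If $\operatorname{rank}A_j<a$, it allows every $\dot A_j$, because rank-one matrices span.

By Lemma D.1, the spaces $E_\theta=d\Phi(\mathcal T_\theta)$ form a smooth bundle over $M$, of rank at least $\dim\Theta>\dim M$. If $\Phi(\theta)$ is a local minimizer, then $h-\Phi(\theta)\perp E_\theta$.

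Cover $M$ by countably many compact sets $M_0$, each so small that some fixed $E=E_{\theta_0}$ satisfies $E\cap E_\theta^\perp=0$ on $M_0$. The set
$$\{h: h-\Phi(\theta)\perp E_\theta\text{ for some }\theta\in M_0\}$$
is closed. In any affine space $h_0+E$, each $\theta\in M_0$ accounts for exactly one of its points, which depends smoothly on $\theta$. Since $\dim M<\dim E$, the set has measure zero in $h_0+E$. It therefore contains no ball. The Baire category theorem finishes the proof. ∎

### D.2 Normalized queries and keys

*Proof of Theorem 4.2.* The scores depend only on the Gram matrix
$$G=\begin{pmatrix}K^\top K&K^\top Q\\Q^\top K&Q^\top Q\end{pmatrix}.$$
Rescale $K$ and $Q$ so that both diagonal blocks have trace one. Then $G$ ranges over the compact set $\mathcal G_a$ of positive semidefinite matrices of rank at most $a$ with these traces. Write $A$ for the upper right block, and $p(y)$, $q(x)$ for the quadratic forms of the diagonal blocks. Then $c(y,x)=y^\top Ax/\sqrt{p(y)q(x)}$. The layer $\Phi(V,G)\in L^2$ is continuous in $(V,G)$, by dominated convergence.

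Choose $V_0\neq0$. Choose generic $K_0,Q_0\in\mathbb R^{s\times d}$ whose first rows are positive on the support of the tokens. Their normalized Gram matrix $G_0$ has rank $s$, and $A_0$, $p_0$, $q_0$ have rank at least two. So $y^\top A_0x$ is irreducible, and $\sqrt{p_0}$ is not a rational function. The forms $p_0$ and $q_0$ are bounded away from zero on the support. Hence $\Phi$ extends smoothly to all symmetric $G$ near $G_0$. Put $f_0=\Phi(V_0,G_0)$.

**The parameters of $f_0$ are unique.** Suppose $\Phi(V,G)=f_0$. Choose a ball on which the token density is positive and $p,q$ do not vanish. The equality holds pointwise for tokens in this ball. Equal tokens give $V=V_0$.

On $(x,y,\dots,y)$, the first output column is
$$V_0y+\phi\big(\beta c(x,x)-\beta c(y,x)\big)V_0z .$$
Hence $c(y,x)=c_0(y,x)+\chi(x)$ for some function $\chi$. Both $c^2$ and $c_0^2$ are rational in $y$, so $\chi c_0$ is rational in $y$. This forces $\chi=0$. Thus
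$$(y^\top Ax)^2\,p_0q_0=(y^\top A_0x)^2\,pq .$$
Irreducibility gives $A=\lambda A_0$, and then $pq=\lambda^2p_0q_0$. The trace conditions give $p=p_0$ and $q=q_0$. Finally, $c=c_0$ gives $\lambda=1$.

**Nearby functions have nearby parameters.** Suppose $\Phi(V_n,G_n)\to f_0$. If $V_n$ were unbounded, a limit point of $(V_n/\|V_n\|,G_n)$ would satisfy $\Phi(V,G)=0$ with $V\ne0$. Equal tokens show that this is impossible. Compactness and uniqueness now give $(V_n,G_n)\to(V_0,G_0)$.

**The differential is injective.** Take a variation in the kernel that preserves the two traces. The same inputs give $\dot V=0$ and $\dot c(y,x)=\chi(x)$. Since $\dot c$ is a rational function divided by $\sqrt{p_0q_0}$, we again have $\chi=0$. This means
$$2(y^\top\dot Ax)\,p_0q_0=(y^\top A_0x)(\dot p\,q_0+p_0\,\dot q).$$
Irreducibility gives $\dot A=\lambda A_0$, so $\dot p/p_0+\dot q/q_0=2\lambda$. The two quotients depend on different variables and are therefore constant. They vanish because $\dot p$ and $\dot q$ have trace zero. Then $\lambda=0$.

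**Sharpness.** By the inverse function theorem, $\Phi$ has a smooth local left inverse $f\mapsto(V(f),G(f))$, defined on a neighborhood of $f_0$ in $L^2$. It recovers the parameters of every $f\in\mathcal X_a$ near $f_0$.

Let $g_0(f)$ be the sum of the $2d-s$ smallest eigenvalues of $G(f)$. It is smooth near $f_0$ and vanishes on $\mathcal X_s$. For $f\in\mathcal X_a$ near $f_0$, set these eigenvalues to zero, and rescale $K$ and $Q$ to restore the traces. This produces a matrix in $\mathcal G_s$ within $O(g_0(f))$ of $G(f)$.

Let $S$ be the image under $\Phi$ of a compact neighborhood of $(V_0,G_0)$ in $\mathbb R^{d'\times d}\times\mathcal G_s$. We have shown that $\operatorname{dist}(f,S)\le Lg_0(f)$ for a constant $L$. So $\mathcal X_s$ is sharp in $\mathcal X_a$ at $f_0$, and Theorem 2.2 applies. ∎
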